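# A Trichotomy for Feedback Certificates of Finite-State Time-Window Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot's schedule may repeat a few kinds of obligation at many different times. Sun et al. showed that repeated dwell tasks need only a small feedback memory. We determine which other kinds of obligation share this property. Fix finitely many predicates and finitely many hard or soft templates, each evaluated by a finite automaton on a trace with some times marked. An instance consists of obligations with arbitrary times, a finite branching motion library with running costs, and a horizon in unary. Every such set of templates lies in exactly one of three classes, and the class is computable. In the first, polynomially many memory states suffice and optimal feedback is computable in polynomial time. In the second, planning without disturbances is polynomial, but feedback is PSPACE-complete and can require exponentially many memory states. In the third, feedback is just as hard and planning is NP-complete. Meeting every response deadline is in the first class, minimizing the number of missed deadlines is in the second, and advance booking is in the third. We also show that feedback is PSPACE-complete at a single station when each work order consumes its own measurement.

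## I. Introduction

An inspection robot receives requests during its shift. If each request needs a visit to station A by its own deadline, only the earliest open deadline matters. Suppose instead that a request can be served at A by one deadline or at B by another. A planner can still guess the times of the next two visits and check every request against them. A feedback controller cannot, because the disturbance may decide those times later. It may have to remember every open request. If a request books a window that opens later, even the planner faces an NP-complete problem. The three tasks have almost the same description.

Sun et al. [1] asked how much history a controller needs in order to meet a long list of deadlines under disturbances. For dwell tasks they proved that one boundary index and one run length per task type suffice, however many windows are listed. They noted that later arrivals, different precision requirements and independent work orders fall outside their argument.

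We answer their question, up to the degree of the polynomial, for every kind of obligation that a finite automaton can check. The predicates and the kinds of obligation are fixed. The motion library, the number of obligations and all their times are input.

Our first result is a trichotomy (Theorem 1). The memory that feedback requires is either polynomial in the number of obligations or exponential. The exponential case splits in two according to whether planning stays tractable. Second, two finite obstructions determine the class, so it can be computed from the templates (Theorem 2). Third, we apply the result to arrivals and precision levels. We also prove hardness for three variants that are not finite-state, including work orders (Theorem 4). The appendices contain the full proofs.

## II. Obligation Lists and Feedback Completion

### A. What an obligation may ask

Let $\Sigma$ be the finite set of truth assignments to the predicates. A *trace* is a word $w\in\Sigma^H$. A *template* assigns a cost in $\mathbb N\cup\{\infty\}$ to a trace and a fixed number of times $t_1,t_2,\ldots\in\{1,\ldots,H\}$.

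A template is *finite-state* if a deterministic finite automaton reads $w$, with the letter at $t_i$ flagged by $i$, and its last state determines the cost. The automaton is independent of $H$ and of the times. Every monadic second-order statement about the predicates, the order of samples and the $t_i$ gives such a template, with a fixed penalty for violation [2]. This includes each discrete-time signal temporal logic (STL) formula whose outermost intervals are the parameters and whose inner intervals are fixed.

A *catalogue* is a finite set of finite-state templates. It is *hard* if all its costs are $0$ or $\infty$. An *obligation* $\mu$ is a template together with its times, and $f_\mu(w)$ is its cost. A list of $n$ obligations, with repetitions allowed, has cost
$$f(w)=\sum_\mu f_\mu(w).$$

### B. Feedback game on a library

We use the branching game of [1], with costs added. A *library* has finitely many regions, one of them initial. Each region has a nonempty set of actions, and each action has a nonempty set of branches. A branch carries a letter, a running cost in $\mathbb Z\cup\{\infty\}$ and a successor region.

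In each of $H$ steps the controller chooses an action and the disturbance chooses one of its branches. The controller observes the branch. The total cost is $f$ of the trace plus the running costs. Infinite running costs can express safety and terminal constraints.

**Feedback** asks whether some causal policy guarantees total cost at most a given integer. Its input also contains the library, the list and $H$ in unary. **Planning** is the special case in which every action has one branch. A policy has *memory $m$* if its action depends only on the time, the region and one of $m$ memory states. That state is updated from the time and the observed branch.

A *monitor* for a list is a graph with layers $0,\ldots,H$. Edges join consecutive layers and carry a letter and a weight in $\mathbb Z\cup\{\infty\}$. States in the first and last layers also carry weights. For every trace $w$, the least total weight of a path labelled $w$ must equal $f(w)$. The *width* is the size of the largest layer. A monitor is *deterministic* if it has one initial state and one edge for each nonfinal state and letter.

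Any monitor reduces Planning to a shortest path in its product with the library. A deterministic monitor also solves Feedback, through
$$V_k(\rho,q)=\min_{\xi\in\mathrm{Act}(\rho)}\ \max_{b\in\mathrm{Succ}(\xi)}\bigl[\mathrm{cost}(b)+\omega_b+V_{k+1}(\rho_b,q_b)\bigr].\tag{1}$$
Here $\omega_b$ and $q_b$ are the weight and target of the edge from $q$ with the letter of $b$, and $V_H(\rho,q)$ is the final weight of $q$. The table $V$ is the feedback certificate. It gives an optimal policy whose memory is at most the width.

**Theorem 1 (Trichotomy).** *Every catalogue belongs to exactly one of the following classes, and the class is computable. Constants and exponents depend only on the catalogue.*

- ***Class I.** Every list has a deterministic monitor of width $(n+2)^{O(1)}$, computable in time polynomial in $n$ and $H$. Feedback and Planning are in P.*
- ***Class II.** Every list has a monitor of width $(H+1)^{O(1)}$, computable in polynomial time, so Planning is in P. Feedback is PSPACE-complete. For every $p$ there is a feasible instance of polynomial size, with $n,H=O(p)$, on which every policy that meets the budget has memory at least $2^p$.*
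- ***Class III.** Planning is NP-complete. Feedback is PSPACE-complete and has the same memory lower bound. For every $p$, some list with $n,H=O(p)$ has no monitor of width below $2^p$.*

*For a hard catalogue, the lower bounds hold with all running costs zero.*

The bounds on width and memory are unconditional, so they make the classes disjoint without any complexity assumption.

### C. The two obstructions

Let $r\ge1$ bound the number of times in a template, and give a dummy time to any template that has none. Encode an obligation as a *marking*: a word that is blank except at its at most $r$ times, where marks name the template and its parameters. A marking that encodes no obligation has cost zero on every trace.

Write $w\otimes\mu$ for the trace $w$ with marking $\mu$, and $\bar W$ for a marked word $W$ with its marks erased. The transition monoid of the automata supplies a finite monoid $M$, a surjective morphism $h$ from marked words to $M$, and a map $\phi$ such that
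$$f_\mu(w)=\phi\bigl(h(w\otimes\mu)\bigr).$$
We call $h(W)$ the *value* of $W$. An unmarked word is read with the blank marking.

A *switch* is a pair of nonempty marked words $W^0,W^1$ with the same length and marking, such that $\bar W^0$ and $\bar W^1$ have the same idempotent value $e$. Its two *settings* are
$$s^z=e\,h(W^z)\,e,\qquad z\in\{0,1\}.$$
A switch stores a bit that only an obligation with marks on it can see. Given $D$ switches and $u_0,\ldots,u_D\in M$, define the *switch function*
$$g(z_1,\ldots,z_D)=\phi\bigl(u_0s_1^{z_1}u_1\cdots s_D^{z_D}u_D\bigr).\tag{2}$$
It is *separable* if it equals $g_0+\sum_d g_d(z_d)$ with all terms in $\mathbb Z\cup\{\infty\}$. A **coupling** is a switch function that is not separable.

Next take three marked words $U_1,U_2,U_3$ with the same length and marking. Put $e_i=h(\bar U_i)$, and suppose that $e_1$ and $e_3$ are idempotent and $e_2=e_1e_2e_3$. These words define the triple
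$$(t_<,t_=,t_>)=\bigl(e_1h(U_1)e_2,\ \ e_1h(U_2)e_3,\ \ e_2h(U_3)e_3\bigr).\tag{3}$$
It records what an obligation sees when its marks lie before, on or after one distinguished block. Let $P\subseteq M^3$ be the submonoid generated by these triples, their reversals $(t_>,t_=,t_<)$ and all constant triples. Its elements are *pointers*.

For $u\in M$, a switch and a pointer, put $\kappa(z,\diamond)=\phi(u\,s^z\,t_\diamond)$. These data form a **lookup** if $\kappa(z,<)$ and $\kappa(z,>)$ are finite for both $z$, and
$$\kappa(0,=)-\kappa(0,<)\ \ne\ \kappa(1,=)-\kappa(1,<).\tag{4}$$
A lookup lets the future single out one obligation and read the bit stored for it.

**Theorem 2 (Criterion).** *A catalogue is in Class III if it has a coupling. It is in Class II if it has a lookup but no coupling, and in Class I if it has neither. Both conditions are decidable.*

*Proof sketch.* A factorization forest covers all prefixes by polynomially many sets whose members differ only by switches. The same holds for suffixes. Without a coupling, cost is additive on each pair of such sets, and a monitor can guess the pair (Appendix A).

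A prefix is then determined, up to an additive constant, by its costs on polynomially many test futures. If these cost vectors have bounded VC dimension, there are only polynomially many. Otherwise a Ramsey argument extracts a lookup (Appendix B).

Conversely, either obstruction can be repeated to store a truth assignment and test it (Appendix C). Appendix D proves decidability and assembles both theorems. ∎

## III. Using the Classification

In Class I, the maximum in (1) is the guaranteed remaining cost of each action. A filter can therefore accept exactly those proposals that keep the budget attainable. As in [1], the guarantee transfers to a plant if every physical successor matches a branch in region and letter. Lower labels suffice when making a predicate true never increases a cost.

A *plan* is a path of length $H$ in a library with one branch per action. We identify it with its incidence vector over pairs of a time and an action.

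**Corollary 3.**

(a) *The class of a catalogue is the largest class of any of its templates.*

(b) *Give the branches positive rational probabilities. In Class I, the largest probability of finite total cost is computable in polynomial time. For a hard catalogue outside Class I, deciding whether it equals one is PSPACE-complete.*

(c) *For a hard catalogue, the convex hull of the finite-cost plans has a polynomial-size linear extended formulation on all instances if and only if the class is I or II.*

*Proof.* (a) Taking products of monitors adds their costs and multiplies their widths. Lower bounds pass from a template to any catalogue containing it.

(b) In Class I, use backward induction on the product with the deterministic monitor. On a finite horizon, probability one means that every possible play has finite cost. Theorem 1 gives hardness, and a search of the game tree uses polynomial space.

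(c) In Classes I and II, the finite-cost plans are the projections of the finite-weight paths in the product with the monitor. The unit flows of this acyclic graph give the formulation.

In Class III, apply Proposition 10 to a CNF formula expressing $v_{ij}=v_i\wedge v_j$ for all $i,j\le p$. The finite-cost plans project linearly onto its satisfying assignments. Their hull therefore projects onto $\mathrm{conv}\{vv^\top:v\in\{0,1\}^p\}$. Every extended formulation of that polytope has $2^{\Omega(p)}$ inequalities [3]. ∎

## IV. Related Work

Time Window Temporal Logic has automaton [4] and mixed-integer [5] encodings. Reward machines give a memory for general STL tasks, but many simultaneous obligations can exhaust it [6]. Bounded response with a delayed window is a known obstacle to determinization [7]. The closest result is the shared-history theorem of [1]. It gives a compact monitor and a fast recursion for one family in Class I. Theorem 1 identifies the whole class and proves lower bounds everywhere outside it.

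Colcombet, Fijalkow and Horn identify the memory of a given safety objective with the width of its poset of residuals [8]. That result does not say how memory grows along a family of obligation lists. Generalized reachability is PSPACE-complete in games and NP-complete on paths when the number of target sets is unbounded [9]. Our reductions follow its pattern of letting the players write a truth assignment. Here the predicates are fixed, so the assignment has to be stored in timing.

The form of Theorem 1 follows the classifications of constraint languages [10], [11]. Our constraints can read unboundedly many samples, and a game produces the samples in order. Other trichotomies concern one regular constraint on a simple path [12], or the space needed to report membership of every sliding window [13]. The latter has a different boundary. Hard response deadlines need linear space in that model and belong to Class I here.

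The proofs use Simon's factorization forests [14] and the Sauer–Shelah lemma [15]. Keeping only the outer children of an idempotent node, and pumping around marked positions, are techniques from the theory of polyregular functions [16], [17]. The greedy step in Appendix B follows the argument for unavoidable submatrices in [18].

## V. Examples

### A. Which changes to a task change its class?

Let A and B be station predicates, and let R signal a request. Conditioning an obligation on R models an arrival after the start of the task.

| Row | Obligation | Cost of a miss | Class |
|---|---|---|---|
| 1 | A fixed regular pattern occurs inside $[a,b]$ | $1$ or $\infty$ | I |
| 2 | If R at $t$, then A in $[t,b]$ | $\infty$ | I |
| 3 | If R at $t$, then A in $[t,b]$ | $1$ | II |
| 4 | If R at $t$, then A in $[t,b]$ or B in $[t,b']$ | $\infty$ | II |
| 5 | If R at $t$, then A in $[a,b]$ | $\infty$ | III |
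| 6 | A in $[a,b]$ or A in $[a',b']$ | $\infty$ | III |

By Theorem 1, bounds on monitor width suffice to establish each row.

*Rows 1 and 2.* For each state of the pattern automaton, store the latest start from which the trace so far leads to that state. Also store the latest start of a completed occurrence. At time $b$, compare this last number with $a$. For row 2, store the earliest deadline among the requests since the last visit. Both monitors are deterministic and have polynomial width.

By Corollary 3(a), row 1 covers any fixed collection of stations, dwell lengths and precision levels, even when misses are counted. A fixed number of dwell lengths may also be given as input. Add their run counters to the library and use the predicates "a dwell has just ended".

*Rows 3 and 4.* A monitor can guess the times of the next A and the next B, verify the guesses, and charge each obligation at time $t$. This excludes Class III.

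To exclude Class I, give obligation $i\le p$ the times $t=i$, $b=p+i$ and $b'=3p+1-i$. Consider the $2^p$ prefixes of length $p$ that contain no visit. For $0\le j\le p$, let future $y_j$ have its only A at $p+j+1$ and its only B at $3p+2-j$. Future $y_0$ always costs zero. In row 3, $y_j$ costs the number of requests up to time $j$. In row 4, it fails exactly when there was a request at time $j$. A deterministic monitor must therefore distinguish all these prefixes.

*Rows 5 and 6.* In row 5, let obligation $i$ have $t=i$ and $a=b=p+i$. For $Z\subseteq\{1,\ldots,p\}$, put requests on $Z$ and visits on $p+Z$. All these traces succeed. If two of them exchange their second halves, at least one result fails. Their successful paths must therefore use distinct states in layer $p$. For row 6, use the windows $[i,i]$ and $[p+i,p+i]$, with visits on $Z$ and on the shifted complement of $Z$.

### B. What happens with unbounded parameters?

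**Theorem 4.** *At a single station, with hard obligations and zero running costs, Feedback is PSPACE-complete in each of the following settings.*

(a) *Each window specifies its own dwell length.*

(b) *Each window is a work order, each true sample is a measurement, and a measurement can serve only one order.*

(c) *Each sample has an integer precision level, and each window requires a sample of at least its own level.*

*Proof sketch.* In each setting, nested windows force one of two distant cells to hold a one, for arbitrarily many pairs of cells. The early cells store a truth assignment and the late cells test a chosen literal. Appendix E gives the construction. ∎

## VI. Scope and Conclusion

For a fixed finite-state catalogue, a coupling and a lookup are the only obstacles to polynomial feedback memory. When one is present, no other representation of history avoids the exponential bound on all libraries. Class II identifies the tasks for which disturbances turn tractable planning into PSPACE-complete synthesis.

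The lower bounds range over all finite libraries, and a particular robot may be easier. For catalogues that are not hard, they use running costs. The exponents in the general upper bound come from Ramsey arguments and can be very large, so direct constructions such as that of [1] remain necessary in practice. Theorem 1 does not cover nested durations or counts that vary without bound across obligations. Theorem 4 treats three unbounded variants but does not classify them all.

## Appendix A. Monitors in the Absence of a Coupling

Let $S\subseteq M^2$ be the submonoid generated by the pairs $(u,u)$ and the pairs $(s^0,s^1)$ of settings of switches.

A *box* is a nonempty concatenation of factors. Each factor is a single letter or a set
$$[e]_L=\{w\in\Sigma^L:h(w)=e\},\qquad L\ge1.$$
The product of no factors is the box containing only the empty word. A box $X$ is *good* if
$$\bigl(h(x\otimes\mu),\,h(x'\otimes\mu)\bigr)\in S$$
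for all $x,x'\in X$ and every marking $\mu$ of their length with at most $r$ marks. A concatenation of good boxes is good.

We use Simon's theorem [14] in the following form. Every nonempty word is the leaf sequence of an ordered tree of height at most $9|M|$ in which each inner node has at least two children. If a node has more than two, the words below its children all have the same idempotent value.

**Lemma 5 (Nested boxes).** *There is a constant $F$ with the following property. For each $w\in\Sigma^H$ there are good boxes $X_k\ni w_1\cdots w_k$ and $Y_k\ni w_{k+1}\cdots w_H$, for $0\le k\le H$, each with at most $F$ factors, such that*
$$X_kw_{k+1}\subseteq X_{k+1},\qquad w_{k+1}Y_{k+1}\subseteq Y_k\qquad(k<H).$$

*Proof.* Take Simon's tree for $w$. The box of a leaf is its letter. For consecutive children $v_1,\ldots,v_p$ of a node, let $B(v_1,\ldots,v_p)=B(v_1)\cdots B(v_p)$ if $p\le2r+2$. Otherwise the children share an idempotent value $e$, and we put
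$$B(v_1,\ldots,v_p)=B(v_1)\cdots B(v_{r+1})\,[e]_L\,B(v_{p-r})\cdots B(v_p).$$
Here $L$ is the total length of the omitted children. The box of a node is the box of the sequence of all its children.

By induction, each box contains the word it was built from, and all its members have the value of that word. The number of factors grows by a factor of at most $2r+3$ per level.

These boxes are good, again by induction. Only the case $p>2r+2$ needs an argument. Fix two members and a marking with at most $r$ marks. One of the first $r+1$ children is unmarked, and so is one of the last $r+1$. In both members these two children have value $e$. The stretch between them is nonempty and has unmarked value $e$. The two children and this stretch therefore contribute the two settings of a switch. The remaining factors are boxes of children, which are good.

We also have
$$B(v_1,\ldots,v_p)\,B(v_{p+1})\subseteq B(v_1,\ldots,v_{p+1}).\tag{5}$$
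Either the two sides are equal, or the right side absorbs one more child of value $e$ into its middle factor.

For $k<H$, follow the path from the root to leaf $k+1$. At each node on the path take the box of the sequence of its left siblings. Let $X_k$ be the concatenation of these boxes, and let $X_H$ be the box of the root. These boxes are good and have boundedly many factors.

Append $w_{k+1}$ to $X_k$ and apply (5) from that leaf upward. Stop at its lowest common ancestor with the next leaf, or at the root if there is no next leaf. This gives $X_kw_{k+1}\subseteq X_{k+1}$. The boxes $Y_k$ are built symmetrically from right siblings. ∎

Let $\mathcal B_k$ be the set of good boxes of length $k$ with at most $F$ factors. It covers $\Sigma^k$ and has polynomial size.

A box is recognized by a layered deterministic automaton of constant width. Dynamic programming therefore tests emptiness and inclusion, and computes $\{h(x\otimes\mu):x\in X\}$ for a given marking. Only polynomially many markings have at most $r$ marks. Hence $\mathcal B_k$ is computable in polynomial time.

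**Lemma 6 (Exchange).** *Suppose there is no coupling. Let $x,x'\in X\in\mathcal B_k$ and $y,y'\in Y\in\mathcal B_{H-k}$. Every obligation satisfies*
$$f_\mu(xy)+f_\mu(x'y')=f_\mu(xy')+f_\mu(x'y).\tag{6}$$

*Proof.* Split $\mu$ at time $k$. The pair of prefix values and the pair of suffix values both lie in $S$. Writing each as a product of generators gives a switch function (2). The four costs arise by setting all prefix switches to one bit and all suffix switches to one bit. Since the function is separable, both sides of (6) are sums of the same terms. ∎

**Proposition 7.** *Without a coupling, every list has a monitor of width $(H+1)^{O(1)}$, computable in polynomial time.*

*Proof.* Layer $k$ is $\mathcal B_k\times\mathcal B_{H-k}$. Put an edge with letter $\sigma$ from $(X,Y)$ to $(X',Y')$ when $X\sigma\subseteq X'$ and $\sigma Y'\subseteq Y$. By Lemma 5, every trace labels a path.

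Write $f_\mu[Z]$ for the minimum of $f_\mu$ on a set $Z$ of traces. An initial state with suffix box $Y$ has weight $\sum_\mu f_\mu[Y]$. Final weights are zero. The edge above has weight
$$\sum_\mu\bigl(f_\mu[X\sigma Y']-f_\mu[XY]\bigr),$$
where a term is $\infty$ if $f_\mu[XY]=\infty$. All these minima are over boxes, so they are computable in polynomial time.

Suppose a path reads $x$ and reaches $(X,Y)$. Then $x\in X$. We claim that its weight so far is $\sum_\mu f_\mu[xY]$. This holds initially. For the next edge, minimize (6) over $x'\in X$, $y\in Y$ and $y'\in\sigma Y'$ to obtain
$$f_\mu[xY]+f_\mu[X\sigma Y']=f_\mu[x\sigma Y']+f_\mu[XY].$$
If $f_\mu[XY]$ is finite, this is the induction step for $\mu$. Otherwise all four terms are infinite, and the step again holds.

In layer $H$ the suffix is empty. Thus every path labelled $w$ has weight $f(w)$. ∎

## Appendix B. Deterministic Monitors

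### 1. Building and finding pointers

Take unmarked words $y_1,\ldots,y_m$ and markings $\nu_1,\ldots,\nu_m$, all of the same length. They *realize* a triple $t$ if $h(y_j\otimes\nu_i)$ equals $t_<$, $t_=$ or $t_>$ according as $i<j$, $i=j$ or $i>j$.

**Lemma 8.**

(a) *Every pointer has a realization with $m$ indices and length $O(m)$, computable in time polynomial in $m$.*

(b) *For every $r$ and $N$ there is an $m$ with the following property. Any system of $m$ words and $m$ markings of equal length, with at most $r$ marks in each marking, has $N$ indices on which it realizes a pointer.*

*Proof of (a).* For the generator (3), let
$$y_j=\bar U_1^{\,j}\,\bar U_2\,\bar U_3^{\,m+1-j}.$$
Number its blocks from $0$ to $m+1$, and let $\nu_i$ put the common marking on block $i$. Since $e_1$ and $e_3$ are idempotent and $e_1e_2=e_2=e_2e_3$, the values are those in (3).

Reversing the numbering realizes the reversed triple. One fixed marked word realizes a constant triple. Concatenation realizes products.

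*Proof of (b).* We induct on $r$. Choose $Q\ge N|M|$, large enough for two successive applications of the induction hypothesis when $r\ge1$.

If $Q$ of the markings coincide, then $N$ of the corresponding words have the same marked value. They realize a constant triple. This also settles $r=0$.

Suppose next that some cut between adjacent positions splits $Q$ markings, each having marks on both sides. Each side then has at most $r-1$ marks. Apply induction to the left parts, and then to the right parts of the surviving indices. The result realizes the product of two pointers.

Otherwise fewer than $Q$ markings are blank. Each other marking has a *span*, from its first mark to its last. A span containing a given position either consists of that position or crosses an adjacent cut. There are finitely many mark symbols, so each position lies in $O(Q)$ spans. For large $m$ we can therefore select arbitrarily many disjoint spans. By the Erdős–Szekeres theorem we may take them in monotone order. Since $P$ is closed under reversal, assume that the order is increasing.

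Let $\pi_i$ be the cut just before the span of $\nu_i$. For $i<i'$, write $[j;i,i']$ for the value of $y_j$ between $\pi_i$ and $\pi_{i'}$. By Ramsey's theorem for singletons, pairs and triples, we can pass to $\max(N,7)$ indices on which the following hold.

- The system realizes some triple $t\in M^3$.
- The value $[j;i,i']$ is a constant $e_1$ for $j>i'$, a constant $e_2$ for $i<j<i'$, and a constant $e_3$ for $j<i$.
- The part of $y_j$ before $\pi_i$ has a constant value $u$ for $i<j$.
- The part of $y_j$ after $\pi_i$ has a constant value $u'$ for $i>j$.

Renumber these indices from $1$. Splitting $[4;1,3]$ at $\pi_2$ gives $e_1^2=e_1$. Splitting $[4;5,7]$ at $\pi_6$ gives $e_3^2=e_3$. Splitting $[4;1,7]$ at $\pi_3$ and $\pi_5$ gives $e_2=e_1e_2e_3$.

All marks of $\nu_4$ lie between $\pi_3$ and $\pi_5$. Let $U_1,U_2,U_3$ be the parts of $y_6\otimes\nu_4$, $y_4\otimes\nu_4$ and $y_2\otimes\nu_4$ between these cuts. Their unmarked values are $e_1,e_2,e_3$. Cutting the three full words at $\pi_1,\pi_3,\pi_5,\pi_7$ yields
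$$t_<=u\,e_1h(U_1)e_2\,u',\qquad t_==u\,e_1h(U_2)e_3\,u',\qquad t_>=u\,e_2h(U_3)e_3\,u'.$$
Hence $t\in P$. ∎

### 2. Counting histories

Call two prefixes $x,x'$ of equal length *equivalent* if there is an integer $\delta$ with $f(xy)=f(x'y)+\delta$ for every continuation $y$.

**Proposition 9.** *With neither a coupling nor a lookup, every list has a deterministic monitor of width $(n+2)^{O(1)}$, computable in polynomial time.*

*Proof.* Let $C$ be the largest finite value of $\phi$.

*Step 1: signatures.* Fix $X\in\mathcal B_k$. For each $Y\in\mathcal B_{H-k}$ on which it is possible, choose $x^*\in X$ and $y^*\in Y$ with $f(x^*y^*)<\infty$. A shortest path in the product of the monitor of Proposition 7 with the automaton of $XY$ finds such a pair, or shows that none exists.

Let $T$ be the set of chosen suffixes. For $x\in X$, let $\lambda(x)$ be the least finite value of $f(xy)$ over $y\in T$, or zero if there is none. The *signature* of $x$ is
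$$\bigl\{(y,\ f(xy)-\lambda(x)):\ y\in T,\ f(xy)<\infty\bigr\}\ \subseteq\ T\times\{0,\ldots,Cn\}.$$

The signature determines $f(xy)-\lambda(x)$ for every $y$. To see this, take a box $Y\in\mathcal B_{H-k}$ containing $y$. If no pair was chosen for $Y$, the value is infinite. Otherwise, summing (6) over the list gives
$$f(xy)-\lambda(x)=\bigl[f(xy^*)-\lambda(x)\bigr]+f(x^*y)-f(x^*y^*).$$
In particular, members of $X$ with equal signatures are equivalent.

*Step 2: isolating obligations.* We show that the signatures cannot shatter $m$ pairs once $m$ exceeds a constant of the catalogue. Suppose they shatter pairs with suffixes $y_1,\ldots,y_m$. Choose $x_0\in X$ whose signature contains all these pairs. For each $i$, choose $x_i\in X$ whose signature omits pair $i$ and contains the others.

Every $f(x_0y_j)$ is finite. The difference $f(x_iy_j)-f(x_0y_j)$ has the same finite value for all $j\ne i$. It has another value, possibly infinite, for $j=i$.

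Start with $J=\{1,\ldots,m\}$ and repeat the following while $|J|\ge2$. Pick $i\in J$. The total difference is nonconstant on $J$, so for some obligation $\mu$ the function
$$\Delta(j)=f_\mu(x_iy_j)-f_\mu(x_0y_j)$$
is nonconstant on $J$. It is finite except possibly at $i$. Let $J'$ be its largest level set in $J$ with a finite value. Then $|J'|\ge(|J|-1)/(2C+1)$. Choose $j\in J\setminus J'$, taking $j=i$ if $\Delta(i)=\infty$. Record $(x_i,\mu,y_j)$ and replace $J$ by $J'$.

The number of records tends to infinity with $m$. Rename them $(x'_l,\mu_l,y_l)$ in the order recorded, with difference functions $\Delta_l$. By construction,
$$\Delta_l(j)\text{ is finite for }j\ne l,\qquad\Delta_l(j)\ne\Delta_l(l)\text{ for }j>l.\tag{7}$$

*Step 3: extracting a lookup.* Split each $\mu_l$ at time $k$. By pigeonhole, keep many records for which $x_0$ and $x'_l$, marked by the prefix part, have the same pair of values $(v,v')$. This pair lies in $S$, because $X$ is good.

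Apply Lemma 8(b), with $N=2$, to the words $y_l$ and the suffix parts of the markings. We obtain a pointer $t$. All three costs $\phi(vt_\diamond)$ are finite. By (7), so are $\phi(v't_<)$ and $\phi(v't_>)$, and
$$\phi(vt_=)-\phi(vt_<)\ \ne\ \phi(v't_=)-\phi(v't_<).\tag{8}$$

Write $(v,v')$ as a product of generators of $S$, and change its switches one at a time. This gives a sequence $v=v_0,v_1,\ldots,v_D=v'$. A separable function that is finite at the all-zero and all-one vectors is finite everywhere. Hence every $\phi(v_dt_<)$ and $\phi(v_dt_>)$ is finite.

By (8), the quantity $\phi(v_dt_=)-\phi(v_dt_<)$ changes at some step. For that step, $v_{d-1}=us^0u'$ and $v_d=us^1u'$ for a single switch. The element $u$, this switch and the pointer $(u't_<,u't_=,u't_>)$ form a lookup. This is a contradiction.

*Step 4: the monitor.* The Sauer–Shelah lemma [15] states that a family of subsets of an $N$-element set that shatters no $m$ elements has at most $\sum_{i<m}\binom Ni$ members. Each box therefore has polynomially many signatures.

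Assign each prefix to the first box of $\mathcal B_k$ that contains it. Build the layers forward from the empty word, keeping one representative prefix for each pair of a box and a signature that is encountered. From a representative $x$, the letter $\sigma$ leads to the representative $x'$ of $x\sigma$, with weight $\lambda(x\sigma)-\lambda(x')$. The initial weight is zero, and a representative $x$ in layer $H$ has final weight $f(x)$.

If a prefix $w$ reaches $x$ with weight $\omega$, then Step 1 and induction give $f(wy)=\omega+f(xy)$ for all $y$. This is a deterministic monitor, built in polynomial time.

*Step 5: removing the horizon from the width.* Merge equivalent states from the last layer backward, adjusting the weights of incoming edges as in [19]. In the last layer, equivalence depends only on whether the final weight is finite. Once the next layer is merged, two states are equivalent exactly when two conditions hold. Each letter leads both to the same state, and their edge weights differ by one constant on all letters whose target has a finite-cost continuation. The merging takes polynomial time and leaves one state per equivalence class.

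To count the classes at time $k$, remove all times marked by the list and cut also at $k$. At most $rn+2$ unmarked stretches remain. The cost depends only on the letters at marked times and the values of these stretches.

The sets $h(\Sigma^L)$ range over finitely many subsets of $M$, so each equals one with $L$ at most a constant. Shorten every stretch accordingly. This preserves the number of classes at the cut and makes the horizon $O(n+1)$. The polynomial bound of Step 4 then becomes $(n+2)^{O(1)}$. ∎

## Appendix C. Lower Bounds

For a switch, a *register* holding bits $z_1,\ldots,z_m$ is the word
$$\bar W^0\ \bar W^{z_1}\cdots\bar W^{z_m}\ \bar W^0.$$
Its $m$ inner blocks are *cells*. Put the marking of the switch on cell $i$ and leave the rest blank. All other blocks have value $e$, so the register has value $s^{z_i}$.

Represent each constant $u$ or $u_d$ by a fixed marked word. The library emits its letters, and every obligation carries its marks. A resulting marking that encodes no obligation costs zero and can be dropped.

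Both reductions start from a quantified Boolean formula in CNF with nonempty clauses. The library writes the variables in quantifier order. An action chooses the value of an existential variable, and a branch chooses that of a universal one. After the cells of a variable have been written, the library returns to a region independent of its value. The budget is zero.

**Proposition 10.** *With a coupling, Feedback is PSPACE-hard and Planning is NP-hard. Some lists with $n,H=O(p)$ have no monitor of width below $2^p$.*

*Proof.* *Step 1: a two-bit test.* Choose a coupling $g$ with the fewest switches. Write it as $g(\alpha,z)$, where $\alpha$ is the first bit. Both $g(0,\cdot)$ and $g(1,\cdot)$ are separable by minimality. Unless both costs are infinite, define the *slope* at $z$ as
$$g(1,z)-g(0,z)\in\mathbb Z\cup\{\pm\infty\}.$$
If all defined slopes were equal, then $g$ would be a function of $\alpha$ plus one of these two restrictions. It would then be separable.

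Choose $z^0,z^1$ with different defined slopes, at the least Hamming distance, with the larger slope at $z^0$. Put $K(\alpha,\beta)=g(\alpha,z^\beta)$. Then $K(0,0)$ and $K(1,1)$ are finite, and
$$K(0,0)+K(1,1)<K(0,1)+K(1,0).\tag{9}$$
Consider any other vector that agrees with $z^0$ and $z^1$ wherever they agree. It has infinite cost for both $\alpha$. Otherwise its slope would differ from one of theirs at a smaller distance.

Exchanging the names $0$ and $1$ in both arguments preserves (9), so assume $K(0,1)\ge K(1,0)$. Let $q=K(1,0)-K(1,1)$ if this is finite, and $q=0$ otherwise. Define
$$K'(\alpha,\beta)=K(\alpha,\beta)-K(\alpha,\alpha)-q\alpha+q\beta.\tag{10}$$
Then $K'(0,0)=K'(1,1)=0$, $K'(1,0)\ge0$ and $K'(0,1)>0$. For a hard catalogue, $K'=K$.

*Step 2: the reduction.* The trace follows (2), with each switch replaced by a register. The first register has one cell per literal, holding its truth value $\alpha$. Every later register has one cell per occurrence of a literal, ordered by clause. The obligation of an occurrence marks its literal in the first register and its own cell in all the others.

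A later register on which $z^0$ and $z^1$ agree is filled with their common bit. In the first register on which they differ, the controller makes a *claim* $\beta\in\{0,1\}$ for each occurrence. The library writes the corresponding bit of $z^\beta$. It forces at least one claim in each clause to be $1$, which takes one bit of library state. In all remaining registers the controller chooses the bits freely.

Charge $-K(\alpha,\alpha)-q\alpha$ when a literal is written, once for each of its occurrences. Charge $q\beta$ when a claim is made. The library has polynomial size.

By Step 1, the controller must complete every claim $\beta$ to the vector $z^\beta$ or pay infinite cost. If it does so, the total cost is the sum of $K'(\alpha,\beta)$ over the occurrences. A total of at most zero requires every literal claimed with $\beta=1$ to be true, and hence every clause to hold. Conversely, for a satisfying assignment the claims $\beta=\alpha$ cost zero.

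The budget can therefore be met exactly when the formula is true. If all variables are existential, every action has one branch. This proves both hardness statements.

*Step 3: monitor width.* Give every register $p$ cells, and let obligation $i$ mark cell $i$ in each. For $\alpha,\beta\in\{0,1\}^p$, let $x_\alpha$ be the prefix that ends with the first register holding $\alpha$. Let $y_\beta$ be the suffix whose cells numbered $i$ hold $z^{\beta_i}$. Then $f(x_\alpha y_\beta)=\sum_iK(\alpha_i,\beta_i)$. For $\alpha\ne\beta$, (9) gives
$$f(x_\alpha y_\alpha)+f(x_\beta y_\beta)<f(x_\alpha y_\beta)+f(x_\beta y_\alpha).$$
If cheapest paths for the two traces on the left met at the cut, exchanging their suffixes would contradict this inequality. That layer therefore has at least $2^p$ states. ∎

**Proposition 11.** *With a lookup, Feedback is PSPACE-hard.*

*Proof.* Put $\theta(z)=\kappa(z,=)-\kappa(z,<)$. By (4) its two values differ. Encode "true" by the bit with the smaller value, which is finite.

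Number the literals $1,\ldots,N$ in the order written, and let $z_l$ encode the truth value of literal $l$. The library emits the word for $u$ and then a register with $2N$ cells. Cells $2l-1$ and $2l$ hold $1-z_l$ and $z_l$.

Take a realization of the pointer with $2N$ indices from Lemma 8(a). Obligation $i$ marks cell $i$ and continues with the marking $\nu_i$.

On the last letter of the register, the disturbance chooses a clause. The controller then chooses a literal $l$ of that clause, and the library emits $y_{2l}$. This word is nonempty, since (4) implies $t_<\ne t_=$. Each pair of cells holds one zero and one one. The list therefore costs
$$l\,[\kappa(0,<)+\kappa(1,<)]+(N-l)\,[\kappa(0,>)+\kappa(1,>)]+\theta(z_l).$$

The first two terms are finite and depend only on $l$. Give the choice of $l$ a running cost that cancels them and subtracts the smaller value of $\theta$. For a hard catalogue this running cost is zero.

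The total is now zero if the chosen literal is true, and positive otherwise. The controller can meet the budget exactly when the formula is true. The library has polynomial size. ∎

**Memory bound.** Apply either reduction to
$$\forall v_1\cdots\forall v_p\ \exists v'_1\cdots\exists v'_p:\ \bigwedge_i(v_i\vee\neg v'_i)\wedge(\neg v_i\vee v'_i).$$
The instance is feasible and has $n,H=O(p)$. A policy that meets the budget must choose $v'=v$. After the universal variables are written, the time and region are the same for all $v$. No disturbance choice occurs while $v'$ is written. Thus $v'$ is a function of the memory state at that moment, and at least $2^p$ states are needed.

## Appendix D. Proof of Theorems 1 and 2

Feedback is in PSPACE by a search of the game tree of depth $H$. Planning is in NP by guessing a path.

With a coupling, Proposition 10 and the memory bound give Class III. With a lookup and no coupling, Propositions 7 and 11 and the memory bound give Class II. With neither, Proposition 9 and recursion (1) give Class I.

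It remains to decide the two conditions. Consider the tuples
$$\bigl(h(W^0),\,h(W^1),\,h(\bar W^0),\,h(\bar W^1)\bigr)$$
over all pairs of nonempty words with the same length and marking. They form the subsemigroup of $M^4$ generated by the tuples of one-letter words. Hence all pairs of switch settings are computable. The same argument in $M^6$ computes the generators (3), and therefore $P$. Testing for a lookup is then a finite search.

A switch with equal settings can be absorbed into the constants in (2). A switch with different settings carries a mark. If more than $r$ such switches occur, the marking encodes no obligation and $g$ is identically zero. It therefore suffices to test the finitely many switch functions with $D\le r$. Separability can be tested recursively: a function of at least two bits is separable exactly when its two restrictions on the first bit are separable and all its defined slopes agree. ∎

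## Appendix E. Proof of Theorem 4

In each setting a completed trace can be checked in polynomial time, using bipartite matching in (b). Feedback is therefore in PSPACE.

For hardness, take a quantified CNF formula. Number its $N$ literals so that decreasing order follows the quantifiers. The library writes left cells $N,\ldots,1$, holding the truth values $\alpha_N,\ldots,\alpha_1$. It then writes one zero sample, on which the disturbance chooses a clause. The controller chooses a literal $j$ of that clause. Finally the library writes right cells $1,\ldots,N$, holding $\beta_j=0$ and $\beta_i=1$ for $i\ne j$.

It suffices to express $\alpha_i\vee\beta_i$ for all $i$. These conditions hold exactly when the chosen literal is true.

(a) On either side, cell $i$ with bit $z$ is the word $0\,1^{i-1}z\,0$. Require $i$ consecutive ones within the stretch from left cell $i$ through right cell $i$. The cells between them have only shorter runs. This obligation is $\alpha_i\vee\beta_i$.

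(b) Left cell $i$ has the two samples $1-\alpha_i,\alpha_i$. Right cell $i$ has the two samples $\beta_i,1-\beta_i$. Let $I_i$ run from the sample $\alpha_i$ to the sample $\beta_i$. It contains $2(i-1)+\alpha_i+\beta_i$ measurements. Issue one order with window $I_1$, and two with each $I_i$ for $i\ge2$. The windows are nested. By Hall's theorem, all orders can be served exactly when each $I_i$ contains at least $2i-1$ measurements. This is $\alpha_i\vee\beta_i$ for every $i$.

(c) Cell $i$ with bit $z$ is one sample of level $iz$. Require level at least $i$ in the window from left cell $i$ to right cell $i$. All samples between them have lower levels, so this obligation is again $\alpha_i\vee\beta_i$. ∎
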